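\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assA}{Assumption (A)}
\newtheorem*{assC}{Assumption (C)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Fl}{\mathsf{M}}
\newcommand{\fl}{\mathsf{m}}
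\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Existence Proof for Mean Field Games\\[3pt] with Reflection on the Half-Line}}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Laayoun, Jarni and Missaoui proved that a mean field game reflected on the half-line has a relaxed equilibrium. Their hypotheses include Lipschitz dynamics, continuous costs of at most quadratic growth, a compact action set, and an initial moment of order greater than two. We give a short proof under the same hypotheses. The laws that are consistent with their own mean field form a compact set. By Brouwer's theorem, for any finite list of deviations this set contains a law that none of them improves, and the finite intersection property gives an equilibrium. No best-response map, invariant set or martingale measure is needed. We also recover their relaxed Markovian equilibrium, and their strict one under their convexity condition, without assuming ellipticity.
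\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. They model a large population by one agent, who optimizes against a flow of distributions and must reproduce that flow in equilibrium.

In the game considered here the state is kept nonnegative by reflection. Given a flow $\mu=(\mu_t)_{t\in[0,T]}$, the agent chooses $u$ to minimize
\begin{equation}\label{eq:cost0}
\E\left[\int_0^T f(t,X_t,\mu_t,u_t)\,\dd t+\int_0^T h(t,X_t,\mu_t)\,\dd K_t+g(X_T,\mu_T)\right],
\end{equation}
where $K$ is continuous and non-decreasing, $K_0=0$, and
\begin{equation}\label{eq:dyn0}
\begin{cases}
\dd X_t=b(t,X_t,\mu_t,u_t)\,\dd t+\sigma(t,X_t,\mu_t,u_t)\,\dd B_t+\dd K_t,\\[2pt]
X_0\sim\lambda,\qquad X_t\ge0,\qquad \int_0^T X_t\,\dd K_t=0.
\end{cases}
\end{equation}
Equilibrium means that an optimal state process has law $\mu_t$ at each time $t$.

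Without reflection, equilibria can be obtained from partial differential equations \cite{LL}, from forward--backward stochastic equations \cite{CD}, or from relaxed controls. The last method is due to Lacker \cite{Lacker} and builds on \cite{EKNJ,HL}. One proves that the admissible laws depend continuously on $\mu$ and applies Berge's theorem to the best responses. One then finds a compact convex set invariant under best response and applies the Kakutani--Fan--Glicksberg theorem.

With reflection, a queueing game with controlled drift was solved analytically by Bayraktar, Budhiraja and Cohen \cite{BBC}. Laayoun, Jarni and Missaoui \cite{LJM} carried out Lacker's program for \eqref{eq:cost0}--\eqref{eq:dyn0}, and theirs is the result that we reprove. Bo, Wang and Yu \cite{BWY} combine the same method with the Skorokhod map to treat games of controls with a random boundary. Liang, Yu and Zhang \cite{LYZ} use set-valued maps on occupation measures for jump diffusions in bounded domains. Laayoun and Missaoui \cite{LM} treat convex domains by applying Lacker's theorem to penalized games and passing to the limit. We consider only the model of \cite{LJM}.

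Our proof imposes consistency first and optimality second. Let $\cD$ be the set of laws that are admissible for their own flow of marginals. There are three steps.
\begin{enumerate}
\item The set $\cD$ is compact.
\item For each control $\alpha$, the laws in $\cD$ that are not improved by deviating to $\alpha$ form a closed set $\cD_\alpha$.
\item Any finitely many sets $\cD_{\alpha_1},\dots,\cD_{\alpha_n}$ have a common point. It is a mixture of $\alpha_1,\dots,\alpha_n$, with weights given by Brouwer's theorem.
\end{enumerate}
Hence some law lies in every $\cD_\alpha$, and it is an equilibrium. We never solve the control problem for a given flow, and $\cD$ need not be convex. This removes Berge's theorem, the invariant set and the Kakutani--Fan--Glicksberg theorem. Three standard pieces of \cite{Lacker,LJM} remain: the Lipschitz estimates for the state equation, a tightness bound, and a limit in the martingale problem. Each is proved below, with one Brownian motion in place of martingale measures.

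The tools are classical. Passing from Brouwer's theorem to infinite dimensions through finite intersections is the method of Fan \cite{Fan} and of Hartman and Stampacchia \cite{HS}. Step~3 combines the McKean--Vlasov contraction \cite{Sznitman} with a version of Nash's theorem \cite{Nash}. MFGs restricted to finitely many strategies appear in the computational literature \cite{WW}, and compactness of controlled McKean--Vlasov laws is used for mean field control in \cite{Lacker2}. We handle reflection through the Skorokhod map, as in \cite{BWY}. Our contribution is to combine these into the argument above.

For Markovian equilibria we follow \cite{Lacker,LJM} in using the mimicking theorem of Brunick and Shreve \cite{BS}. Applying it directly to the reflected process avoids the penalization, the Krylov estimate and the ellipticity assumption of \cite{LJM}. Markovian equilibria of related reflected models are also obtained in \cite{BWY,LYZ}, and we claim no priority for dispensing with ellipticity.

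Section~\ref{sec:main} sets up the game, states Theorems~\ref{thm:relaxed} and~\ref{thm:markov}, and deduces the second from the first. Section~\ref{sec:proof} proves Theorem~\ref{thm:relaxed}. The Appendix contains an elementary continuity lemma and the statements of three quoted results.

\section{Assumptions and the main result}\label{sec:main}

For a Polish space $E$, let $\cP(E)$ be the set of Borel probability measures on $E$. Let $\cP_2(E)$ be the set of those with a finite second moment, equipped with the Wasserstein distance $W_2$. For $m\in\cP_2(\R_+)$ put $|m|_2=(\int z^2\,m(\dd z))^{1/2}$. The space of flows is
\[
\Fl=C([0,T];\cP_2(\R_+)),
\]
which is complete for the distance $\sup_tW_2(\mu_t,\nu_t)$.

Write $\cC=C([0,T];\R)$ and $\|x\|_t=\sup_{s\le t}|x_s|$. Let $\cC^+\subset\cC$ consist of the nonnegative paths, and $\cA^+\subset\cC^+$ of the non-decreasing paths starting at $0$. By Skorokhod's lemma \cite[Lemma~3.6.14]{KS}, for each $y\in\cC$ with $y_0\ge0$ there is exactly one pair $(x,k)\in\cC^+\times\cA^+$ such that $x=y+k$ and $\int_0^Tx\,\dd k=0$. It is given by
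\[
k_t=\kappa(y)_t:=\max_{s\le t}\,(-y_s)^+,\qquad x=\Gamma(y):=y+\kappa(y).
\]
The maps $\kappa$ and $\Gamma$ vanish at $0$ and are $2$-Lipschitz for each seminorm $\|\cdot\|_t$.

\subsection{The stochastic control problem}

The coefficients are real functions of $(t,x,m,u)\in[0,T]\times\R\times\cP_2(\R_+)\times U$, where $h$ does not depend on $u$ and $g$ depends only on $(x,m)$. The following hypotheses are those of \cite{LJM}, with the same numbering. They are in force throughout.

\begin{assA}\leavevmode
\begin{description}
\item[(A.1)] All coefficients are Borel in $t$ and continuous in $(x,m,u)$, and $h$ is also continuous in $t$.
\item[(A.2)] The functions $b$ and $\sigma$ are Lipschitz in $(x,m)$, uniformly in $(t,u)$, and $|b|+|\sigma|\le C(1+|x|+|m|_2)$.
\item[(A.3)] The functions $\sigma^2,f,g,h$ are Lipschitz in $m$ on bounded subsets of $\cP_2(\R_+)$, uniformly in the other variables.
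\item[(A.4)] $|f|+|g|\le C(1+|x|^2+|m|_2^2)$ and $|h|\le C(1+|x|+|m|_2)$.
\item[(A.5)] $U$ is a nonempty compact subset of $\R^d$.
\item[(A.6)] The law $\lambda\in\cP(\R_+)$ has a finite moment of some order $p>2$.
\end{description}
\end{assA}

\subsubsection{Control rules}

Let $\cU$ be the set of measures on $[0,T]\times U$ whose first marginal is Lebesgue measure. It is a compact metric space under weak convergence. The canonical space is $\Omega=\cC^+\times\cU\times\cA^+$, with coordinates $(X,Q,K)$. The $\sigma$-field $\mathcal F_t$ is generated by the continuous map $(x,q,k)\mapsto(x_{\cdot\wedge t},\,q|_{[0,t]\times U},\,k_{\cdot\wedge t})$. We write $Q(\dd t,\dd u)=Q_t(\dd u)\,\dd t$ with $(Q_t)$ predictable \cite[Lemma~3.2]{Lacker}.

\begin{definition}\label{def:rule}
For $\mu\in\Fl$, the set $\cR(\mu)$ of \emph{control rules} consists of the $P\in\cP(\Omega)$ under which $X_0\sim\lambda$, $\int_0^TX_t\,\dd K_t=0$ a.s., and
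\[
\cM^{\mu,\phi}_t=\phi(X_t)-\int_0^t\!\!\int_U\Big(b\,\phi'+\tfrac12\sigma^2\phi''\Big)(s,X_s,\mu_s,u)\,Q_s(\dd u)\,\dd s-\int_0^t\phi'(X_s)\,\dd K_s
\]
is a martingale for every $\phi\in C_b^2(\R)$. The cost of $P\in\cR(\mu)$ is
\[
J(\mu,P)=\E^P\left[\int_0^T\!\!\int_Uf(t,X_t,\mu_t,u)\,Q_t(\dd u)\,\dd t+\int_0^Th(t,X_t,\mu_t)\,\dd K_t+g(X_T,\mu_T)\right].
\]
\end{definition}

The defining conditions are preserved by mixtures, so $\cR(\mu)$ is convex. The cost is affine in $P$.

\begin{remark}\label{rem:h}
Under a control rule, $\dd K$ is carried by $\{t:X_t=0\}$. We may therefore write the boundary cost as $\int_0^Th(t,0,\mu_t)\,\dd K_t$, and we do so from now on. By (A.1) and (A.3), the function $(t,m)\mapsto h(t,0,m)$ is jointly continuous, so $\mu\mapsto h(\cdot,0,\mu_\cdot)$ is continuous from $\Fl$ to $\cC$. This is our only use of (A.3).
\end{remark}

\subsubsection{Relaxed controls}

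We need a notion of control that does not refer to a flow.

\begin{definition}
A \emph{control} $\alpha$ is a filtered probability space satisfying the usual conditions, together with a Brownian motion $B$, a variable $\xi\sim\lambda$ measurable at time $0$, and a progressively measurable $\cP(U)$-valued process $(Q_t)$.
\end{definition}

For $\rho\in\cP(U)$ put
\[
\bar b(t,x,m,\rho)=\int_Ub(t,x,m,u)\,\rho(\dd u),\qquad \bar\sigma(t,x,m,\rho)=\|\sigma(t,x,m,\cdot)\|_{L^2(\rho)}.
\]
Both functions satisfy the bounds in (A.2), uniformly in $\rho$. For $\bar\sigma$ this is the triangle inequality in $L^2(\rho)$. The state equation of a control $\alpha$ in the flow $\mu$ is
\begin{equation}\label{eq:state}
Y_t=\xi+\int_0^t\bar b(s,X_s,\mu_s,Q_s)\,\dd s+\int_0^t\bar\sigma(s,X_s,\mu_s,Q_s)\,\dd B_s,\qquad X=\Gamma(Y),\quad K=\kappa(Y).
\end{equation}
Below, $C$ denotes constants that depend only on $T$ and the data in Assumption~(A).

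\begin{proposition}\label{prop:state}\leavevmode
\begin{enumerate}
\item[(i)] Equation \eqref{eq:state} has a unique continuous adapted solution $Y^{\alpha,\mu}$. For all $\mu,\nu\in\Fl$ and $t\le T$,
\begin{align}
\E\|Y^{\alpha,\mu}\|_t^p&\le C\Big(1+\int_0^t|\mu_s|_2^p\,\dd s\Big),\label{eq:moment}\\
\E\|Y^{\alpha,\mu}-Y^{\alpha,\nu}\|_t^2&\le C\int_0^tW_2(\mu_s,\nu_s)^2\,\dd s.\label{eq:stab}
\end{align}
\item[(ii)] Let $P^\alpha(\mu)$ be the law of $(X,Q_t(\dd u)\,\dd t,K)$. Then $P^\alpha:\Fl\to\cP_2(\Omega)$ is continuous, and
\[
\cR(\mu)=\{P^\alpha(\mu):\alpha\text{ is a control}\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For a continuous adapted process $Y$ starting at $\xi$, let $I^\mu(Y)$ be the right-hand side of the first equation in \eqref{eq:state}, with $X=\Gamma(Y)$. Since $\Gamma$ is Lipschitz, (A.2) and the Burkholder--Davis--Gundy (BDG) and H\"older inequalities give, for $r\in\{2,p\}$,
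\begin{align*}
\E\|I^\mu(Y)\|_t^p&\le C+C\int_0^t\big(\E\|Y\|_s^p+|\mu_s|_2^p\big)\,\dd s,\\
\E\|I^\mu(Y)-I^\nu(Y')\|_t^r&\le C\int_0^t\big(\E\|Y-Y'\|_s^r+W_2(\mu_s,\nu_s)^r\big)\,\dd s.
\end{align*}
Hence the Picard iterates started from $Y\equiv\xi$ converge to a solution in the norm $(\E\|\cdot\|_T^p)^{1/p}$, and Gronwall's lemma gives \eqref{eq:moment} and \eqref{eq:stab}. The second estimate, applied to two solutions stopped when their difference reaches $n$, gives uniqueness.

(ii) Continuity follows from \eqref{eq:stab}, because $Q$ does not depend on $\mu$ and $\Gamma,\kappa$ are Lipschitz. Along a solution of \eqref{eq:state}, It\^o's formula gives $\cM^{\mu,\phi}=\phi(\xi)+\int_0^\cdot\phi'(X_s)\bar\sigma_s\,\dd B_s$, where $\bar b_s,\bar\sigma_s$ denote the coefficients at $(s,X_s,\mu_s,Q_s)$. This is a martingale by \eqref{eq:moment}. Since $(X,Q,K)$ is adapted, $P^\alpha(\mu)\in\cR(\mu)$.

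Conversely, let $P\in\cR(\mu)$. Choose $\phi$ equal to $x$, and then to $x^2$, on $[0,n]$, and stop when $X\ge n$. This shows that
\[
N=X-X_0-\int_0^\cdot\bar b_s\,\dd s-K\qquad\text{and}\qquad X^2-X_0^2-\int_0^\cdot(2X_s\bar b_s+\bar\sigma_s^2)\,\dd s-2\int_0^\cdot X_s\,\dd K_s
\]
are continuous local martingales. Comparing the second with It\^o's formula for $X^2$ yields $\langle N\rangle=\int_0^\cdot\bar\sigma_s^2\,\dd s$. Adjoin an independent Brownian motion $B'$, augment the filtration, and set
\[
B=\int_0^\cdot\mathbf 1_{\{\bar\sigma_s>0\}}\bar\sigma_s^{-1}\,\dd N_s+\int_0^\cdot\mathbf 1_{\{\bar\sigma_s=0\}}\,\dd B'_s.
\]
By L\'evy's theorem $B$ is a Brownian motion, and $N=\int_0^\cdot\bar\sigma_s\,\dd B_s$. By Skorokhod's lemma, $Y=X-K$ solves \eqref{eq:state} for the control $\alpha=(B,X_0,Q)$. Thus $P=P^\alpha(\mu)$.
\end{proof}

In particular $\cR(\mu)\subset\cP_2(\Omega)$, so all costs are finite.

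\subsection{Relaxed and Markovian MFG solutions}

For $P\in\cP_2(\Omega)$, let $\fl(P)=(P\circ X_t^{-1})_{t\le T}$ be its flow of marginals. It belongs to $\Fl$ by dominated convergence. The map $\fl:\cP_2(\Omega)\to\Fl$ is affine and Lipschitz.

\begin{definition}
A law $P\in\cP_2(\Omega)$ is a \emph{relaxed MFG solution} if, for $\mu=\fl(P)$, it belongs to $\cR(\mu)$ and minimizes $J(\mu,\cdot)$ over $\cR(\mu)$. It is \emph{relaxed Markovian} if moreover $Q=\hat q(t,X_t)(\dd u)\,\dd t$, $P$-a.s., for a Borel map $\hat q:[0,T]\times\R_+\to\cP(U)$. It is \emph{strict Markovian} if one can take $\hat q=\delta_{\hat a}$ for a Borel map $\hat a:[0,T]\times\R_+\to U$.
\end{definition}

In \cite{LJM}, $\cR$ and $J$ are indexed by a law in $\cP_2(\cC^+)$. They depend only on its marginals, so the notions of solution are the same. The next condition is needed only for strict solutions.

\begin{assC}
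For each $(t,x,m)$, the following set is convex:
\[
\mathcal S(t,x,m)=\big\{\big(b(t,x,m,u),\,\sigma^2(t,x,m,u),\,z\big):u\in U,\ z\ge f(t,x,m,u)\big\}.
\]
\end{assC}

\begin{theorem}\label{thm:relaxed}
If Assumption \textup{(A)} holds, then the game has a relaxed MFG solution.
\end{theorem}

\begin{theorem}\label{thm:markov}
If Assumption \textup{(A)} holds, then the game has a relaxed Markovian MFG solution. If \textup{(A)} and \textup{(C)} hold, then it has a strict Markovian MFG solution.
\end{theorem}

These are Theorems~2.1 and~2.2 of \cite{LJM}, except that the second is stated there with the further hypothesis $\sigma^2\ge\beta>0$.

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $P$ be given by Theorem~\ref{thm:relaxed}, put $\mu=\fl(P)$, and realize $P$ by a solution of \eqref{eq:state}. Disintegration gives a Borel kernel $\hat q$ such that, as measures on $[0,T]\times\R_+\times U$,
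\begin{equation}\label{eq:occ}
\E\big[\delta_{X_t}(\dd x)\,Q_t(\dd u)\big]\,\dd t=\hat q(t,x)(\dd u)\,\mu_t(\dd x)\,\dd t.
\end{equation}

\textbf{Step 1: a Markovian rule with the same marginals.} The map $\Phi(e,y)=\Gamma(e+y)$, defined by the same formula on $[0,\infty)$, is continuous and satisfies \eqref{eq:update}. The first two identities there are clear, and the third follows from uniqueness in Skorokhod's lemma. Apply Theorem~\ref{thm:BS} to $Y-\xi$, with coefficients extended by zero after $T$. We obtain processes
\[
\hat Y=\hat X_0+\int_0^\cdot\hat b(t,\hat X_t)\,\dd t+\int_0^\cdot\hat\sigma(t,\hat X_t)\,\dd\hat B_t,\qquad\hat X=\Gamma(\hat Y),\qquad\hat K=\kappa(\hat Y),
\]
with $\hat X_t\sim\mu_t$ for all $t\le T$. By \eqref{eq:occ} and \eqref{eq:proj}, for $\mu_t(\dd x)\,\dd t$-a.e.\ $(t,x)$,
\[
\hat b(t,x)=\bar b(t,x,\mu_t,\hat q(t,x)),\qquad\hat\sigma^2(t,x)=\bar\sigma^2(t,x,\mu_t,\hat q(t,x)).
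\]
Since $\hat X_t\sim\mu_t$, these identities hold almost everywhere along $\hat X$, and $\E\int_0^T\hat\sigma^2(t,\hat X_t)\,\dd t<\infty$. By It\^o's formula, the law $\hat P$ of $(\hat X,\hat q(t,\hat X_t)(\dd u)\,\dd t,\hat K)$ belongs to $\cR(\mu)$. Also $\fl(\hat P)=\mu$.

\textbf{Step 2: the cost is unchanged.} The rules $P$ and $\hat P$ have the same marginals and the same occupation measure \eqref{eq:occ}. So they have the same running and terminal costs. They also give the same function
\[
t\longmapsto\E K_t=\E X_t-\E X_0-\E\int_0^t\!\!\int_Ub(s,X_s,\mu_s,u)\,Q_s(\dd u)\,\dd s.
\]
By Remark~\ref{rem:h}, the expected boundary cost is $\int_0^Th(t,0,\mu_t)\,\dd(\E K_t)$, so it agrees as well. Thus $\hat P$ is a relaxed Markovian solution.

\textbf{Step 3: strict controls.} The set $\mathcal S(t,x,\mu_t)$ is closed because $U$ is compact. Under (C) it is convex, so it contains the mean $(b^*,a^*,f^*)(t,x)$ of $(b,\sigma^2,f)(t,x,\mu_t,\cdot)$ under $\hat q(t,x)$. Therefore the Borel set
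\[
\big\{(t,x,u):(b,\sigma^2)(t,x,\mu_t,u)=(b^*,a^*)(t,x),\ \ f(t,x,\mu_t,u)\le f^*(t,x)\big\}
\]
has a nonempty compact section over each $(t,x)$. Let $\hat a$ be a Borel selection (Theorem~\ref{thm:sel}). Replacing $\hat q$ by $\delta_{\hat a}$ in the definition of $\hat P$ changes neither the martingales $\cM^{\mu,\phi}$ nor the marginals, and does not increase the cost. The resulting law is a strict Markovian solution.
\end{proof}

\section{Proof of Theorem~\ref{thm:relaxed}}\label{sec:proof}

Define the set of consistent laws and, for each control $\alpha$, the subset on which deviating to $\alpha$ does not pay:
\begin{align*}
\cD&=\big\{P\in\cP_2(\Omega):P\in\cR(\fl(P))\big\},\\
\cD_\alpha&=\big\{P\in\cD:J(\mu,P)\le J(\mu,P^\alpha(\mu))\text{ for }\mu=\fl(P)\big\}.
\end{align*}
By Proposition~\ref{prop:state}(ii), the relaxed MFG solutions are exactly the points of $\bigcap_\alpha\cD_\alpha$. The next three lemmas give closedness, compactness and the finite intersection property.

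\begin{lemma}\label{lem:limit}
Let $\mu^n\to\mu$ in $\Fl$ and $P^n\to P$ in $\cP_2(\Omega)$, with $P^n\in\cR(\mu^n)$. Then $P\in\cR(\mu)$ and $J(\mu^n,P^n)\to J(\mu,P)$.
\end{lemma}

\begin{proof}
The set $\Fl_0=\{\mu,\mu^1,\mu^2,\dots\}$ is compact, and $\delta_{\mu^n}\otimes P^n\to\delta_\mu\otimes P$ in $\cP_2(\Fl_0\times\Omega)$. Fix $s\le t$, $\phi\in C_b^2(\R)$, and a bounded continuous $\mathcal F_s$-measurable function $H$. Consider three functions of $(\nu,\omega)\in\Fl_0\times\Omega$: the pathwise cost in the flow $\nu$, written as in Remark~\ref{rem:h}, and
\[
\int_0^TX_r\,\dd K_r,\qquad H\,\big(\cM_t^{\nu,\phi}-\cM_s^{\nu,\phi}\big).
\]
They are continuous by Lemma~\ref{lem:int}. By (A.2) and (A.4), they are bounded in absolute value by a constant multiple of $1+\|X\|_T^2+\|K\|_T^2$. Their expectations therefore converge (Theorem~\ref{thm:W}).

The first limit is the convergence of the costs. The second shows that the nonnegative variable $\int_0^TX\,\dd K$ vanishes $P$-a.s. The third gives the martingale property under $P$, by a monotone class argument in $H$. Finally, the condition $X_0\sim\lambda$ passes to weak limits.
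\end{proof}

\begin{lemma}\label{lem:compact}
The set $\cD$ is compact in $\cP_2(\Omega)$, and each $\cD_\alpha$ is closed.
\end{lemma}

\begin{proof}
Since $\fl$ and $P^\alpha$ are continuous, Lemma~\ref{lem:limit} shows that $\cD$ and $\cD_\alpha$ are closed.

Let $P\in\cD$ and $\mu=\fl(P)$, and realize $P$ by a solution $Y$ of \eqref{eq:state}. Consistency gives $|\mu_s|_2^p\le\E X_s^p\le2^p\,\E\|Y\|_s^p$. Inserting this in \eqref{eq:moment}, we obtain from Gronwall's lemma, and then from (A.2) and the BDG inequality,
\[
\E\|Y\|_T^p\le C,\qquad\E|Y_t-Y_s|^p\le C|t-s|^{p/2},
\]
with $C$ independent of $P$. Since $p>2$, the laws of these processes $Y$ are tight by Kolmogorov's criterion. The pair $(X,K)$ is a Lipschitz function of $Y$, and $\cU$ is compact. So $\cD$ is tight and has bounded $p$-th moments, which makes it relatively compact in $\cP_2(\Omega)$ by Theorem~\ref{thm:W}.
\end{proof}

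\begin{lemma}\label{lem:finite}
For any controls $\alpha_1,\dots,\alpha_n$, the set $\cD_{\alpha_1}\cap\dots\cap\cD_{\alpha_n}$ is nonempty.
\end{lemma}

\begin{proof}
Let $\Delta\subset\R^n$ be the simplex of probability vectors. For $w\in\Delta$ and $\mu\in\Fl$, put
\[
P_w(\mu)=\sum_{i=1}^nw_i\,P^{\alpha_i}(\mu)\in\cR(\mu),\qquad F_w(\mu)=\fl(P_w(\mu)).
\]
Thus $P_w(\mu)$ describes a population in which a fraction $w_i$ uses $\alpha_i$.

\textbf{Step 1: every choice of weights has a consistent flow.} For each $i$, the solutions of \eqref{eq:state} in the flows $\mu$ and $\nu$ are defined on the same space. Mixing these couplings with weights $w_i$ and using \eqref{eq:stab}, we get
\[
W_2\big(F_w(\mu)_t,F_w(\nu)_t\big)^2\le L\int_0^tW_2(\mu_s,\nu_s)^2\,\dd s,
\]
with $L>0$ independent of $w$. Hence $F_w$ is a $\frac12$-contraction of $\Fl$ for the equivalent complete metric $D(\mu,\nu)=\sup_te^{-2Lt}\,W_2(\mu_t,\nu_t)$. Let $\mu^w$ be its fixed point. Then $P_w(\mu^w)\in\cD$.

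The map $w\mapsto\mu^w$ is continuous. Indeed, the contraction property gives
\[
D(\mu^v,\mu^w)\le2\,D\big(F_v(\mu^w),F_w(\mu^w)\big).
\]
The right-hand side tends to $0$ as $v\to w$, because a mixture of finitely many fixed laws in $\cP_2(\Omega)$ depends continuously on its weights (Theorem~\ref{thm:W}).

\textbf{Step 2: choice of the weights.} Put $c_i(w)=J(\mu^w,P^{\alpha_i}(\mu^w))$. The map $c:\Delta\to\R^n$ is continuous by Step~1, Proposition~\ref{prop:state}(ii) and Lemma~\ref{lem:limit}. Let $\pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem there is $w\in\Delta$ with $w=\pi(w-c(w))$, which means that
\[
\langle c(w),v-w\rangle\ge0\qquad\text{for all }v\in\Delta.
\]
Taking for $v$ the vertices of $\Delta$, we find
\[
J\big(\mu^w,P_w(\mu^w)\big)=\sum_{i=1}^nw_i\,c_i(w)\le c_j(w)=J\big(\mu^w,P^{\alpha_j}(\mu^w)\big),\qquad j=1,\dots,n.
\]
So $P_w(\mu^w)$ belongs to every $\cD_{\alpha_j}$.
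\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Controls exist, since $Q$ may be taken constant. The sets $\cD_\alpha$ are closed subsets of the compact set $\cD$ by Lemma~\ref{lem:compact}, and they have the finite intersection property by Lemma~\ref{lem:finite}. Hence they have a common point $P$. Put $\mu=\fl(P)$. Then $P\in\cR(\mu)$, and $J(\mu,P)\le J(\mu,P^\alpha(\mu))$ for every control $\alpha$. By Proposition~\ref{prop:state}(ii), the laws $P^\alpha(\mu)$ exhaust $\cR(\mu)$. Thus $P$ is a relaxed MFG solution.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:int}
Fix $t\in[0,T]$.
\begin{enumerate}
\item[(i)] The map $(z,k)\mapsto\int_0^tz_s\,\dd k_s$ is continuous on $\cC\times\cA^+$.
\item[(ii)] Let $\ell(s,x,m,u)$ be Borel in $s$ and continuous in $(x,m,u)$, with $|\ell|\le C(1+|x|^2+|m|_2^2)$. Then the map $(\mu,x,q)\mapsto\int_{[0,t]\times U}\ell(s,x_s,\mu_s,u)\,q(\dd s,\dd u)$ is continuous on $\Fl\times\cC^+\times\cU$.
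\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(z^n,k^n)\to(z,k)$. Then $|\int_0^t(z^n-z)\,\dd k^n|\le\|z^n-z\|_T\,k^n_T\to0$. Moreover $\dd k^n\to\dd k$ weakly on $[0,t]$, since the distribution functions converge.

(ii) Let $(\mu^n,x^n,q^n)\to(\mu,x,q)$. Put $\psi(s,u)=\mathbf 1_{\{s\le t\}}\,\ell(s,x_s,\mu_s,u)$, and define $\psi^n$ likewise. Since $U$ is compact, $\max_u|\psi^n-\psi|(s,u)\to0$ for each $s$. By dominated convergence, $\psi^n\to\psi$ in $L^1([0,T];C(U))$. Every element of $\cU$ defines a linear functional of norm at most $1$ on this space. The functionals $q^n$ converge pointwise to $q$ on the dense subspace $C([0,T]\times U)$, hence on the whole space. Therefore $\int\psi^n\,\dd q^n\to\int\psi\,\dd q$.
\end{proof}

Of the following quoted results, only the first is used for Theorem~\ref{thm:relaxed}.

\begin{theorem}[{\cite[Theorem~7.12]{Villani}}]\label{thm:W}
Let $(E,d)$ be a complete separable metric space, let $e_0\in E$, and let $P^n,P\in\cP_2(E)$. The following are equivalent:
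\begin{enumerate}
\item[(i)] $W_2(P^n,P)\to0$;
\item[(ii)] $P^n\to P$ weakly, and $d(e_0,\cdot)^2$ is uniformly integrable under $(P^n)$;
\item[(iii)] $\int\Psi\,\dd P^n\to\int\Psi\,\dd P$ for every continuous $\Psi$ such that $\Psi/(1+d(e_0,\cdot)^2)$ is bounded.
\end{enumerate}
In particular, by Prokhorov's theorem, a tight set with bounded moments of some order $p>2$ is relatively compact in $\cP_2(E)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~3.6]{BS}}, scalar case with state space $\R_+$]\label{thm:BS}
Let $C_0$ be the space of continuous real paths on $[0,\infty)$ starting at $0$. Let $\Phi:\R_+\times C_0\to C([0,\infty);\R_+)$ be continuous for locally uniform convergence, and suppose that for all $0\le s\le t$,
\begin{equation}\label{eq:update}
\Phi_0(e,y)=e,\qquad\Phi_s(e,y)=\Phi_s(e,y_{\cdot\wedge t}),\qquad\Phi_t(e,y)=\Phi_{t-s}\big(\Phi_s(e,y),\,y_{s+\cdot}-y_s\big).
\end{equation}
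Let $V=\int_0^\cdot\beta_s\,\dd s+\int_0^\cdot\gamma_s\,\dd B_s$ be an It\^o process with $\E\int_0^t(|\beta_s|+\gamma_s^2)\,\dd s<\infty$ for all $t$. Let $Z=\Phi(Z_0,V)$, where $Z_0$ is an $\R_+$-valued random variable. Then there are measurable functions $\hat b,\hat\sigma$ such that
\begin{equation}\label{eq:proj}
\hat b(t,Z_t)=\E[\beta_t\mid Z_t],\qquad\hat\sigma^2(t,Z_t)=\E[\gamma_t^2\mid Z_t]\qquad\text{a.s., for a.e. }t.
\end{equation}
Moreover, some filtered probability space carries a Brownian motion $\hat B$ and continuous adapted processes $\hat V,\hat Z$ such that
\[
\hat V=\int_0^\cdot\hat b(s,\hat Z_s)\,\dd s+\int_0^\cdot\hat\sigma(s,\hat Z_s)\,\dd\hat B_s,\qquad\hat Z=\Phi(\hat Z_0,\hat V),
\]
and $\hat Z_t$ has the law of $Z_t$ for every $t$.
\end{theorem}

\begin{theorem}[{Arsenin--Kunugui; see \cite[Theorem~18.18]{Kechris}}]\label{thm:sel}
Let $E,E'$ be Polish spaces. If a Borel subset of $E\times E'$ has a nonempty compact section over each point of $E$, then it contains the graph of a Borel map $E\to E'$.
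\end{theorem}

\end{document}
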